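\documentclass[runningheads,envcountsame,envcountsect,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\qed}{\hfill$\blacksquare$}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\renewcommand{\theequation}{\Alph{equation}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\Val}{\mathcal{V}\m{al}}
\newcommand{\Var}{\mathcal{V}\m{ar}}
\newcommand{\FVar}{\mathcal{FV}\m{ar}}
\newcommand{\Pos}{\mathcal{P}\m{os}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\CT}[3]{\mathrm{\Pi}#1.\ #2~[\,#3\,]}
\newcommand{\Inst}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}
\title{A Short Proof of the Characterization of Equivalence of
Existentially Constrained Terms via Skeletons and Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equivalence of Constrained Terms via Skeletons and Tables}
\institute{}
\maketitle

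\begin{abstract}
In logically constrained term rewriting, two constrained terms are equivalent
when they have the same instances. Takahata, Sch\"opf, Nishida, and Aoto
characterized the equivalence of satisfiable existentially constrained terms
by five conditions. We give a short, self-contained proof of their theorem for
an arbitrary background theory, under the intended reading in which logical
variables have theory sorts and substitution avoids capture. We split a
constrained term into a context, its skeleton, and a set of tuples of values,
its table. Two of the conditions say that the skeletons agree up to renaming,
and the other three say that the tables are equal. The proof needs two
elementary lemmas and no transformation of constrained terms. The same lemmas
yield the characterizations for renamed and for pattern-general terms.
\end{abstract}

\section{Introduction}

Logically constrained term rewrite systems (LCTRSs)~\cite{KN13} combine term
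rewriting with a background theory such as integer arithmetic. Reasoning about
them involves \emph{constrained terms}, such as $\m{f}(x)~[\,x>0\,]$, each of
which stands for a set of instances. Different constrained terms may stand for
the same set, and are then called \emph{equivalent}. Since rewriting of
constrained terms is defined modulo this relation, one needs to know exactly
when it holds.

Takahata, Sch\"opf, Nishida, and Aoto~\cite{TSNA25} settled this question using
\emph{existentially constrained terms}. Their final result
\cite[Theorem~6.12]{TSNA25} characterizes the equivalence of any two
satisfiable such terms by five conditions. Its proof rests on three earlier
theorems and ten lemmas. It first treats terms that differ by a renaming, then
so-called pattern-general terms. The general case is reduced to the latter by
the PG-transformation, and implied equalities and representative substitutions
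have to be carried through this transformation in both directions.

In this paper, we prove the theorem directly, with the reading of its notation
made explicit in Sections~\ref{sec:prelim} and~\ref{sec:general}. Cutting the
values and logical variables out of a constrained term leaves a context, its
\emph{skeleton}. The tuples of values that may fill the holes are the rows of
its \emph{table}. The proof then consists of two observations.
\begin{itemize}
\item If we erase the values from common instances of two equivalent
satisfiable terms, we see that each skeleton is an instance of the other. So
the skeletons agree up to renaming, and only the tables remain to be compared.
\item Conditions (3) and (4) of the theorem say that the two tables have the
same pairs of equal columns and the same constant columns. This gives a single
pattern that matches all rows of both tables. Condition (5) says that the
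tables contain the same instances of this pattern.
\end{itemize}
The first observation replaces the seven-part analysis of positions in
\cite[Lemma~5.9]{TSNA25}. The second replaces the reduction to pattern-general
terms.

Several ingredients come from earlier work. The view of a constrained term as a
set of instances appears in \cite[Section~2.3]{FKN17}. Aoto, Nishida, and
Sch\"opf~\cite{ANS26} develop it for existentially constrained terms, and they
introduce a value interpretation that also reflects equivalence. Our
Lemma~\ref{lem:skeleton} is a statement of the same kind. The skeleton is the
context that already occurs in the theorem of~\cite{TSNA25}, and the table is
the relation defined by the constraint that their PG-transformation produces.
Thus Lemma~\ref{lem:skeleton} is also a semantic form of
\cite[Corollary~5.13]{TSNA25}. Abstracting built-in data from terms is an older
technique~\cite{Kop17,RMM17}, and it is classical that terms which are instances
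of each other are variants (cf.~\cite{BN98}). Our contribution is the short
derivation, which assumes no result from these works. We know of no other proof
of the general characterization: \cite{TSNA25b} quotes it from~\cite{TSNA25},
and \cite{ANS26} refers to~\cite{TSNA25} for the characterizations.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:tables}
proves the two lemmas. Section~\ref{sec:special} derives the characterizations
for renamed and pattern-general terms. Section~\ref{sec:general} proves the
general characterization and does not depend on Section~\ref{sec:special}.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of~\cite{TSNA25} and use the usual notation of term
rewriting~\cite{BN98}.

Terms are built over a many-sorted signature, whose theory sorts and theory
symbols are interpreted in a fixed model. Each element of the model is
identified with a constant of the signature, called a \emph{value}, and $\Val$
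is the set of values. We write $\Var(s)$ for the set of variables of $s$, and
$\Pos_U(s)$ for the set of positions of $s$ that carry a symbol from $U$.
Replacing the subterms at parallel positions $p_1,\dots,p_n$ by holes of the
same sorts gives the context $s[\,]_{p_1,\dots,p_n}$. We treat contexts as
terms with one extra constant $\Box$ for each sort. By $C[\vec{r}\,]$ we denote
the result of filling the holes of $C$, from left to right, with the entries of
the tuple $\vec{r}$.

Substitutions preserve sorts, act on tuples componentwise, and are composed from
left to right. A substitution $\sigma$ is \emph{$X$-valued} if
$\sigma(X)\subseteq\Val$. A \emph{valuation} assigns a value to each variable of
theory sort, and we regard it as a substitution. A \emph{renaming} is a
substitution that permutes the variables. A sort-preserving bijection between
finite sets of variables extends to such a permutation, and is also called a
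renaming.

An \emph{existential constraint} $\Phi$ has the form $\exists\vec{x}.\,\varphi$,
where $\varphi$ is a Boolean term over theory symbols and variables, in which
all of $\vec{x}$ occur. Its set of free variables is $\FVar(\Phi)$. For an
$\FVar(\Phi)$-valued $\sigma$, we write $\sigma\vDash\Phi$ if $\Phi\sigma$ is
true in the model. A formula is valid, indicated by a prefixed $\vDash$, if it
is true under all valuations.

\begin{definition}[Existentially Constrained Terms~\cite{TSNA25}]
An \emph{existentially constrained term} $S=\CT{X}{s}{\Phi}$ consists of a term
$s$, an existential constraint $\Phi$ whose bound variables do not occur in
$s$, and a set $X$ of \emph{logical variables} with
$\FVar(\Phi)\subseteq X\subseteq\Var(s)$. A \emph{solution} of $S$ is an
$X$-valued substitution $\sigma$ with $\sigma\vDash\Phi$, and $S$ is
\emph{satisfiable} if it has a solution. Let
$\Inst{S}=\{s\sigma\mid\sigma\text{ is a solution of }S\}$. We call $S$ and $T$
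\emph{equivalent}, written $S\sim T$, if $\Inst{S}=\Inst{T}$.
\end{definition}

The two inclusions in $\Inst{S}=\Inst{T}$ are the two subsumptions by which
\cite[Definition~3.9]{TSNA25} defines equivalence. Throughout,
$S=\CT{X}{s}{\Phi}$ and $T=\CT{Y}{t}{\Psi}$ are existentially constrained terms.

We follow three conventions that are tacit in~\cite{TSNA25}. First, logical
variables have theory sorts, as otherwise no $X$-valued substitution exists
(cf.\ \cite[Lemma~3.12]{TSNA25}). Second, an equation between terms of different
sorts counts as false. Third, bound variables are renamed to avoid capture when
a substitution is applied to a constraint, as in the proof of
\cite[Lemma~5.7]{TSNA25}. The characterizations need this: with capture,
renaming $x$ to $y$ would turn $\exists y.\ x=y+y$ into a valid constraint over
the integers.

\section{Skeletons and Tables}
\label{sec:tables}

In this section, we split a constrained term into two parts and show how to
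compare each of them.

\begin{definition}[Skeleton and Table]
Let $p_1,\dots,p_n$ be the positions in $\Pos_{X\cup\Val}(s)$ from left to
right, and let $\vec{s}=(s_1,\dots,s_n)$ with $s_i=s|_{p_i}$. The
\emph{skeleton} and the \emph{table} of $S$ are
\[
C_S=s[\,]_{p_1,\dots,p_n}
\qquad\text{and}\qquad
R_S=\{\vec{s}\sigma\mid\sigma\text{ is a solution of }S\}.
\]
The elements of $R_S$ are its \emph{rows}. For $T$ we define $\vec{t}$, $C_T$,
and $R_T$ in the same way.
\end{definition}

\begin{example}
\label{ex:running}
Over the integers, let
\begin{align*}
S&=\CT{\{x\}}{\m{h}(x,x,0,z)}{x>0},\\
T&=\CT{\{y_1,y_2,y_3\}}{\m{h}(y_1,y_2,y_3,z')}
      {y_1=y_2\land y_3=0\land y_2>y_3}.
\end{align*}
The skeletons are $\m{h}(\Box,\Box,\Box,z)$ and $\m{h}(\Box,\Box,\Box,z')$, and
both tables are $\{(m,m,0)\mid m>0\}$.
\end{example}

The skeleton $C_S$ contains no values, and its variables are those of
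$\Var(s)\setminus X$. The variables of $\vec{s}$ are exactly those of $X$. Since
a solution can be changed arbitrarily outside $X$, we have
\begin{equation}
\label{eq:inst}
\Inst{S}=\{(C_S\sigma)[\vec{r}\,]\mid
\sigma\text{ is a substitution and }\vec{r}\in R_S\}.
\end{equation}
Here $\sigma$ is an ordinary substitution, so it introduces no holes.

\begin{lemma}
\label{lem:skeleton}
Let $S$ and $T$ be satisfiable. Then $S\sim T$ if and only if $C_S\rho=C_T$ for
some renaming $\rho$, and $R_S=R_T$.
\end{lemma}

\begin{proof}
The \emph{if} part is immediate from~\eqref{eq:inst}. Suppose $S\sim T$, and
pick $\vec{r}\in R_S$. By~\eqref{eq:inst}, we have
$C_S[\vec{r}\,]=(C_T\sigma)[\vec{v}\,]$ for some $\sigma$ and $\vec{v}\in R_T$.
Replace every value on both sides by a hole. As skeletons contain no values, the
result is $C_S=C_T\gamma$, where $\gamma(x)$ is $\sigma(x)$ with its values
replaced by holes. Symmetrically, $C_T=C_S\rho$ for a substitution $\rho$ over
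the signature with holes. Hence $C_S\rho\gamma=C_S$, that is, $x\rho\gamma=x$ for
all $x\in\Var(C_S)$. So $\rho$ maps $\Var(C_S)$ injectively to variables, and
restricts to a renaming from $\Var(C_S)$ onto $\Var(C_T)$.

In particular, both skeletons have their holes at $p_1,\dots,p_n$.
By~\eqref{eq:inst}, each of $R_S$ and $R_T$ is then the set of tuples
$(u|_{p_1},\dots,u|_{p_n})$ with $u\in\Inst{S}=\Inst{T}$.
\qed
\end{proof}

Two tables can be compared by one validity test as soon as a common pattern
matches all their rows.

\begin{lemma}
\label{lem:table}
Let $\vec{u}$ be a tuple of variables and values, and let $\mu,\nu$ be
substitutions with $\vec{s}\mu=\vec{u}=\vec{t}\nu$. Suppose that every row of
$R_S$ and of $R_T$ is an instance of $\vec{u}$. Then $R_S=R_T$ if and only if
$\vDash\Phi\mu\Leftrightarrow\Psi\nu$.
\end{lemma}

\begin{proof}
For an $X$-valued $\sigma$, the tuple $\vec{s}\sigma$ determines $\sigma$ on
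$X$, so $\sigma\vDash\Phi$ if and only if $\vec{s}\sigma\in R_S$. Taking
$\sigma=\mu\alpha$ for a valuation $\alpha$, we see that $\alpha\vDash\Phi\mu$ if
and only if $\vec{u}\alpha\in R_S$. Likewise, $\alpha\vDash\Psi\nu$ if and only
if $\vec{u}\alpha\in R_T$. Thus $\vDash\Phi\mu\Leftrightarrow\Psi\nu$ says that
the two tables have the same rows of the form $\vec{u}\alpha$. By assumption,
they have no other rows.
\qed
\end{proof}

\section{Equivalence of Renamed and Pattern-General Terms}
\label{sec:special}

We first apply the lemmas to the special cases treated in~\cite{TSNA25}. A reader
interested only in the general characterization may go on to
Section~\ref{sec:general}.

\begin{theorem}[{\cite[Theorem~4.3]{TSNA25}}]
\label{thm:renamed}
Let $S$ and $T$ be satisfiable, and let $\delta$ be a renaming with $s\delta=t$.
Then $S\sim T$ if and only if $\delta(X)=Y$ and
$\vDash\Phi\delta\Leftrightarrow\Psi$.
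\end{theorem}

\begin{proof}
The holes of $C_S$ are at $\Pos_{\delta(X)\cup\Val}(t)$, and those of $C_T$ are
at $\Pos_{Y\cup\Val}(t)$. If $S\sim T$, these sets coincide by
Lemma~\ref{lem:skeleton}, and so do the subsets $\delta(X)$ and $Y$ of
$\Var(t)$. We may therefore assume $\delta(X)=Y$ in both directions. Then
$C_S\delta=C_T$ and $\vec{s}\delta=\vec{t}$. As $\delta$ is invertible, all rows
of both tables are instances of $\vec{t}$. Apply Lemma~\ref{lem:skeleton}, and
Lemma~\ref{lem:table} with $\mu=\delta$ and $\nu$ the identity.
\qed
\end{proof}

\begin{definition}[Pattern-General Terms~\cite{TSNA25}]
We call $S$ \emph{pattern-general} if $s_1,\dots,s_n$ are pairwise distinct
variables. For any $S$, with $\Phi=\exists\vec{x}.\,\varphi$, let $\vec{z}$ list
$X$, take distinct fresh variables $w_1,\dots,w_n$ of the sorts of
$s_1,\dots,s_n$, and put
\[
\PG(S)=\CT{\{w_1,\dots,w_n\}}{C_S[\vec{w}]}
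{\exists\vec{x},\vec{z}.\ \varphi\land\textstyle\bigwedge_{i=1}^n(s_i=w_i)}.
\]
\end{definition}

\begin{theorem}[{\cite[Theorems~5.6 and~5.11]{TSNA25}}]
\label{thm:pg}
For every $S$, the term $\PG(S)$ is pattern-general and $S\sim\PG(S)$. If $S$ and
$T$ are satisfiable and pattern-general, then $S\sim T$ if and only if some
renaming $\delta$ satisfies $s\delta=t$, $\delta(X)=Y$, and
$\vDash\Phi\delta\Leftrightarrow\Psi$.
\end{theorem}

\begin{proof}
By construction, $\PG(S)$ is pattern-general and has skeleton $C_S$. Its
constraint says that $\vec{w}$ is a row of $R_S$, so its table is $R_S$. Hence
$S\sim\PG(S)$ by~\eqref{eq:inst}.

For the second claim, by Theorem~\ref{thm:renamed} it suffices to show that
$S\sim T$ implies $s\delta=t$ for some renaming $\delta$.
Lemma~\ref{lem:skeleton} gives a renaming
$\rho\colon\Var(s)\setminus X\to\Var(t)\setminus Y$ with $C_S\rho=C_T$. Since
$\vec{s}$ and $\vec{t}$ list $X$ and $Y$ without repetition, we obtain $\delta$ by
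extending $\rho$ with $s_i\mapsto t_i$ for all $i$.
\qed
\end{proof}

Applying the second claim to $\PG(S)$ and $\PG(T)$ gives the equivalence test of
\cite[Corollary~5.13]{TSNA25} for arbitrary satisfiable $S$ and $T$.

\section{General Characterization of Equivalence}
\label{sec:general}

The general characterization refers to the equalities that a constraint implies.
These can be read off the table. Let $S$ be satisfiable, so that
$R_S\neq\varnothing$, and let \emph{column} $i$ of $R_S$ be the function
$\vec{r}\mapsto r_i$ on $R_S$. By the definition of $R_S$, for all $i,j$ and
$v\in\Val$,
\begin{equation}
\label{eq:columns}
\begin{aligned}
&\vDash\Phi\Rightarrow(s_i=s_j)
&&\text{ iff\quad columns $i$ and $j$ of $R_S$ are equal,}\\
&\vDash\Phi\Rightarrow(s_i=v)
&&\text{ iff\quad column $i$ of $R_S$ is constantly $v$.}
\end{aligned}
\end{equation}
Equality of columns divides $\{1,\dots,n\}$ into \emph{classes}. With
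$i$ standing for $p_i$, these are the equivalence classes of positions used
in~\cite{TSNA25}, and \cite[Definition~6.7]{TSNA25} takes the following form.

\begin{definition}[Representative Substitution]
Choose a representative of each class, and let $\hat\imath$ be that of the class
of $i$. The \emph{representative substitution} $\mu_X\colon X\to X\cup\Val$ is
given by
\begin{equation}
\label{eq:mu}
s_i\mu_X=
\begin{cases}
v&\text{if column $i$ of $R_S$ is constantly $v$,}\\
s_{\hat\imath}&\text{if column $i$ of $R_S$ is not constant.}
\end{cases}
\end{equation}
We put $\tilde X=\mu_X(X)\cap X$. For $T$ we define $\mu_Y$ and $\tilde Y$ in the
same way.
\end{definition}

This is well defined because $s_i$ determines column $i$, and
\eqref{eq:mu} also holds when $s_i$ is a value. Let $K$ be the set of
representatives whose columns are not constant. The $s_k$ with $k\in K$ are
variables, since values give constant columns. They are pairwise distinct, since
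their columns differ. By~\eqref{eq:mu}, we have $\tilde X=\{s_k\mid k\in K\}$.

\begin{example}[Cont'd from Example~\ref{ex:running}]
\label{ex:mu}
For both tables the classes are $\{1,2\}$ and $\{3\}$, and column $3$ is
constantly $0$. With representatives $1$ and $3$, we get $K=\{1\}$,
$\vec{s}\mu_X=(x,x,0)$, $\vec{t}\mu_Y=(y_1,y_1,0)$, $\tilde X=\{x\}$, and
$\tilde Y=\{y_1\}$.
\end{example}

We can now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem~6.12]{TSNA25}}]
\label{thm:main}
Let $S=\CT{X}{s}{\Phi}$ and $T=\CT{Y}{t}{\Psi}$ be satisfiable existentially
constrained terms, and let $\Pos_{X\cup\Val}(s)=\{p_1,\dots,p_n\}$. Then
$S\sim T$ if and only if all of the following hold:
\begin{enumerate}
\item $\Pos_{X\cup\Val}(s)=\Pos_{Y\cup\Val}(t)$;
\item $(s[\,]_{p_1,\dots,p_n})\rho=t[\,]_{p_1,\dots,p_n}$ for some renaming
$\rho\colon\Var(s)\setminus X\to\Var(t)\setminus Y$;
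\item for all $i,j$, we have $\vDash\Phi\Rightarrow(s_i=s_j)$ if and only if
$\vDash\Psi\Rightarrow(t_i=t_j)$;
\item for all $i$ and $v\in\Val$, we have $\vDash\Phi\Rightarrow(s_i=v)$ if and
only if $\vDash\Psi\Rightarrow(t_i=v)$;
\item with $\mu_X$ and $\mu_Y$ based on the same representatives, and
$\theta=\{\langle s_i,t_i\rangle\mid 1\leqslant i\leqslant n\}$, the relation
$\tilde\theta=\theta\cap(\tilde X\times\tilde Y)$ is a renaming
$\tilde X\to\tilde Y$, and
\[
\vDash\Phi\mu_X\tilde\theta\Leftrightarrow\Psi\mu_Y.
\]
\end{enumerate}
The common representatives in \textup{(5)} may be chosen arbitrarily.
\end{theorem}

\begin{proof}
Conditions (1) and (2) together say that $C_S\rho=C_T$ for some renaming $\rho$.
By Lemma~\ref{lem:skeleton}, we may assume them, and must show that $R_S=R_T$ is
equivalent to (3)--(5). By~\eqref{eq:columns}, equal tables satisfy (3) and (4).
So we assume (3) and (4) as well, and show that $R_S=R_T$ is equivalent to (5).

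By~\eqref{eq:columns}, the two tables now have the same classes, and the same
constant columns with the same values. Choose any common representatives. Then
$K$ is the same for both tables. If $\langle s_i,t_i\rangle=\langle
s_k,t_l\rangle$ with $k,l\in K$, then $k$ and $l$ both represent the class of
$i$, so $k=l$. Hence $\tilde\theta=\{s_k\mapsto t_k\mid k\in K\}$. This is a
bijection $\tilde X\to\tilde Y$, and it preserves sorts by (2).

By~\eqref{eq:mu}, the tuples $\vec{s}\mu_X\tilde\theta$ and $\vec{t}\mu_Y$ are
the same tuple $\vec{u}$, where $u_i=v$ if column $i$ is constantly $v$, and
$u_i=t_{\hat\imath}$ if it is not constant. A row $\vec{r}$ of either table has
$r_i=v$ in the first case and $r_i=r_{\hat\imath}$ in the second. Therefore
$\vec{r}=\vec{u}\,\{t_k\mapsto r_k\mid k\in K\}$. By Lemma~\ref{lem:table},
$R_S=R_T$ if and only if
$\vDash\Phi\mu_X\tilde\theta\Leftrightarrow\Psi\mu_Y$.
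\qed
\end{proof}

\begin{remark}
In~\cite{TSNA25}, the map $\tilde\theta$ is written
$\theta|_{\tilde X}\colon\tilde X\to\tilde Y$, and sends $x\in\tilde X$ to the
unique $y\in\tilde Y$ with $\langle x,y\rangle\in\theta$. We changed the notation
because the restriction to $\tilde Y$ is needed. In Example~\ref{ex:mu}, $\theta$
relates $x$ to both $y_1$ and $y_2$, so restricting its first component alone
does not give a function.
\end{remark}

\section{Conclusion}

The instances of a satisfiable existentially constrained term determine, and are
determined by, its table and its skeleton up to renaming. We proved this by
erasing values, and we showed that two tables with a common pattern can be
compared by one validity test. The characterizations of~\cite{TSNA25} correspond
to two choices of this pattern. For renamed and pattern-general terms it is the
tuple $\vec{t}$ itself, and in the general case it is the tuple $\vec{t}\mu_Y$,
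which records the equal and the constant columns.

\begin{thebibliography}{8}

\bibitem{ANS26}
Aoto, T., Nishida, N., Sch\"opf, J.: Partial rewriting and value interpretation
of logically constrained terms (full version). arXiv:2601.22191 (2026)

\bibitem{BN98}
Baader, F., Nipkow, T.: Term Rewriting and All That. Cambridge University Press
(1998)

\bibitem{FKN17}
Fuhs, C., Kop, C., Nishida, N.: Verifying procedural programs via constrained
rewriting induction. ACM Transactions on Computational Logic \textbf{18}(2),
14:1--14:50 (2017)

\bibitem{Kop17}
Kop, C.: Quasi-reductivity of logically constrained term rewriting systems.
arXiv:1702.02397 (2017)

\bibitem{KN13}
Kop, C., Nishida, N.: Term rewriting with logical constraints. In: Proceedings
of the 9th FroCoS. LNCS, vol.~8152, pp. 343--358 (2013)

\bibitem{RMM17}
Rocha, C., Meseguer, J., Mu\~noz, C.: Rewriting modulo SMT and open system
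analysis. Journal of Logical and Algebraic Methods in Programming
\textbf{86}(1), 269--297 (2017)

\bibitem{TSNA25}
Takahata, K., Sch\"opf, J., Nishida, N., Aoto, T.: Characterizing equivalence of
logically constrained terms via existentially constrained terms (full version).
arXiv:2505.21986 (2025)

\bibitem{TSNA25b}
Takahata, K., Sch\"opf, J., Nishida, N., Aoto, T.: Recovering commutation of
logically constrained rewriting and equivalence transformations. In: Proceedings
of the 27th PPDP. ACM (2025). Full version: arXiv:2507.09326

\end{thebibliography}
\end{document}
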